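\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A Short Stability Proof for Forward-Reflected-Backward Splitting in Non-Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This work gives a short proof of the main theorem of Suzuki and Slavakis on forward-reflected-backward splitting (FRBS) for the sum of a hypomonotone operator and a Lipschitz operator. The theorem states that, for summable step sizes, the iterates are bounded, have square-summable increments, and are quasi-Fej\'er monotone. All three conclusions are obtained here from a single inequality, with no auxiliary lemma and no energy function. The argument also removes three hypotheses: monotonicity of the Lipschitz operator, monotonicity of the step sizes, and the step-size bound involving the Lipschitz constant. Lyapunov stability follows at once, and the iterates are shown to have a strong limit without any boundedness assumption on the hypomonotone operator. As a complement, the companion theorem under the weak Minty variational inequality is revisited. Its convergence assertion is proved under a closedness condition that is automatic in finite dimensions, and a counterexample shows that this condition cannot be omitted in general.
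\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{F}{eature} selection in reinforcement learning leads to fixed-point problems that generally cannot be written as convex minimization tasks. Suzuki and Slavakis~\cite{SS26} regularize least-squares temporal-difference policy evaluation by a weakly convex penalty, and arrive at an inclusion $0\in(A+B)(x)$ with $A$ hypomonotone and $B$ monotone and Lipschitz. They apply the forward-reflected-backward splitting (FRBS) method of Malitsky and Tam~\cite{MT20}, whose original theory does not cover a non-monotone $A$.

\subsection{FRBS with summable step sizes}

The guarantees for the learning algorithm in~\cite{SS26} rest on one result, \cite[Theorem~14]{SS26}, called the main theorem below. For summable step sizes, it yields boundedness of the iterates, square summability of their increments, and quasi-Fej\'er monotonicity. Its proof follows the pattern of the monotone theory. The reflected term is estimated by the squared increment of the previous step, and this increment is absorbed into an energy function. The absorption requires a lemma on three auxiliary coefficient sequences, as well as restrictions on the step sizes.

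Such an energy function is natural when the step sizes stay away from zero. With summable step sizes, however, the whole forward step is a small perturbation. One may therefore ask: \textit{does the main theorem need an energy function at all?}

\subsection{Contributions}

It does not. The results of this paper are the following.

\begin{enumerate}
\item The main theorem is proved in an arbitrary real Hilbert space, under weaker hypotheses and with explicit constants (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:main}. One inequality is derived and then used twice: the Cauchy--Schwarz inequality gives boundedness, and expanding a square gives the other two conclusions.

\item The two consequences drawn in~\cite{SS26} are recovered. Lyapunov stability is contained in the explicit bound (Proposition~\ref{prop:stable}). The existence of a strong limit is proved without assuming that $A$ is bounded on bounded sets (Proposition~\ref{prop:limit}).

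\item The other theorem of that paper, \cite[Theorem~19]{SS26}, assumes the weak Minty variational inequality (MVI). A short proof is given of its boundedness assertion in every Hilbert space, and of its remaining assertions under a closedness condition that always holds in finite dimensions (Theorem~\ref{thm:mvi}). Without such a condition, those assertions are false (Proposition~\ref{prop:counter}).
\end{enumerate}

\subsection{Prior art on non-monotone inclusion problems}

The proof in \cite[Appendix~C]{SS26} appears to be the only earlier proof of the main theorem; the preliminary version~\cite{SS25} contains no proofs. The tools used here are classical. Proximal iterations with summable errors go back to Rockafellar~\cite{Roc76} and Br\'ezis and Lions~\cite{BL78}, and their relation to quasi-Fej\'er monotonicity is developed by Combettes~\cite{Com01}. The product bound in Theorem~\ref{thm:main} is a discrete Gr\"onwall argument. Proposition~\ref{prop:limit} compares a perturbed orbit with exact orbits started at late times, a standard device surveyed in \cite[Section~8]{PS10}. The contribution here is the observation that these elementary tools suffice for FRBS.

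The weak MVI was introduced in~\cite{DDJ21}. Under this condition, Cai and Zheng \cite[Theorem~1]{CZ23} analyze FRBS with a constant step size in $\RR^n$ through an auxiliary sequence, using an identity also found in~\cite{HIMM19} and, for hybrid proximal methods, in~\cite{SoSv99}. The proof of Theorem~\ref{thm:mvi} adapts their argument to variable step sizes, and no novelty is claimed for its mechanism. In infinite dimensions, weak-to-strong closedness of the graph is a customary hypothesis; see, for example, \cite[Assumption~3.1]{PR26}. Proposition~\ref{prop:counter} builds on an example of G\"uler~\cite{Gul91}.

\subsection{Structure of the manuscript}

Section~\ref{sec:prelim} fixes the notation and lists the standard facts that are used. Section~\ref{sec:main} states the main theorem and its consequences, and compares the two proofs. Section~\ref{sec:mvi} treats the weak MVI, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

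\section{Preliminaries}\label{sec:prelim}

Let $\HH$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and identity operator $\Id$. Write $\NN\coloneqq\{0,1,2,\ldots\}$. For $T\colon\HH\to2^{\HH}$, the symbols $\gra T$, $\zer T\coloneqq T^{-1}(0)$, and $J_T\coloneqq(\Id+T)^{-1}$ stand for its graph, its set of zeros, and its resolvent.

For $\rho\ge0$, an operator $A\colon\HH\to2^{\HH}$ is (maximally) $(-\rho)$-monotone, or hypomonotone, if $A+\rho\,\Id$ is (maximally) monotone~\cite{BMW21}. In that case, for all $(x,u),(y,v)\in\gra A$,
\begin{equation}\label{eq:hypo}
  \langle u-v,x-y\rangle\ge-\rho\|x-y\|^2 .
\end{equation}

\begin{fact}[{\cite[Chapters 20, 23, and 25]{BC17}}]\label{fact:mono}
  Let $M\colon\HH\to2^{\HH}$ be maximally monotone. Then $\gra M$ is closed, and $J_M$ is single-valued, everywhere defined, and nonexpansive. Moreover, $M+C$ is maximally monotone for every continuous monotone $C\colon\HH\to\HH$.
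\end{fact}

Suppose that $A$ is maximally $(-\rho)$-monotone, $\eta>0$, and $\rho\eta<1$. Since
\[
  \Id+\eta A=(1-\rho\eta)\Bigl(\Id+\frac{\eta}{1-\rho\eta}(A+\rho\,\Id)\Bigr),
\]
the resolvent $J_{\eta A}$ is single-valued and everywhere defined, and
\begin{equation}\label{eq:lip}
  \|J_{\eta A}(x)-J_{\eta A}(y)\|\le\frac{\|x-y\|}{1-\rho\eta},\quad\forall x,y\in\HH .
\end{equation}
For the main theorem, this serves only to make the iteration well defined. The next two facts are needed only in Section~\ref{sec:mvi}.

\begin{fact}[{Opial's lemma \cite[Lemma 2.47]{BC17}}]\label{fact:opial}
  Let $\emptyset\ne S\subset\HH$. If $(\|x_k-x\|)_{k\in\NN}$ converges for every $x\in S$, and all weak sequential cluster points of $(x_k)_{k\in\NN}$ lie in $S$, then $(x_k)_{k\in\NN}$ converges weakly to a point of $S$.
\end{fact}

\begin{fact}[{\cite[Corollary 5.1]{Gul91}; see also \cite{BMR04}}]\label{fact:guler}
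  There exist a maximally monotone operator $G$ on $\ell^2$ and $y_0\in\ell^2$ such that the iterates $y_{k+1}\coloneqq J_G(y_k)$ converge weakly, but not in norm, to a zero of $G$.
\end{fact}

\section{Main Results}\label{sec:main}

\subsection{Problem formulation}

\begin{problem}\label{prob}
  Find $x\in\HH$ with $0\in(A+B)(x)$, where
  \begin{enumerate}
    \item[(i)] $A\colon\HH\to2^{\HH}$ is maximally $(-\rho)$-monotone, $\rho\ge0$;
    \item[(ii)] $B\colon\HH\to\HH$ is $L_B$-Lipschitz continuous, $L_B>0$;
    \item[(iii)] $\zer(A+B)\ne\emptyset$.
  \end{enumerate}
\end{problem}

This is \cite[Problem~11]{SS26} without the requirement that $B$ be monotone. Given arbitrary $x_{-1},x_0\in\HH$ and positive step sizes $(\eta_k)_{k\ge-1}$, FRBS computes, for $k\in\NN$,
\begin{multline}\label{eq:frbs}
  x_{k+1}\coloneqq J_{\eta_kA}\bigl[x_k-\eta_kB(x_k)\\
  -\eta_{k-1}(B(x_k)-B(x_{k-1}))\bigr].
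\end{multline}

\begin{assumption}\label{ass:steps}
  The step sizes satisfy
  \begin{enumerate}
    \item[(a)] $\rho\eta_k<1$ for all $k\in\NN$;
    \item[(b)] $\sum_{k\in\NN}\eta_k<+\infty$.
  \end{enumerate}
\end{assumption}

In \cite[Assumption~13]{SS26}, the step sizes are summable, nonincreasing, and at most $(1-2\varepsilon)/(2(L_B+\rho))$ for some $\varepsilon\in(0,1/2)$. These conditions imply Assumption~\ref{ass:steps}.

\subsection{Convergence analysis: the main theorem}

Define
\begin{equation}\label{eq:const}
  \lambda_k\coloneqq L_B(\eta_k+2\eta_{k-1}),\qquad
  \kappa\coloneqq\prod_{k\in\NN}\frac{1+\lambda_k}{1-\rho\eta_k}.
\end{equation}
Under Assumption~\ref{ass:steps}, every factor is at least $1$, and $\kappa$ is finite because $(\lambda_k)_{k\in\NN}$ and $(\rho\eta_k)_{k\in\NN}$ are summable.

\begin{theorem}\label{thm:main}
  In the setting of Problem~\ref{prob} and Assumption~\ref{ass:steps}, let $(x_k)_{k\ge-1}$ be given by \eqref{eq:frbs}. Take any $x\in\zer(A+B)$ and put $R\coloneqq\kappa\max\{\|x_{-1}-x\|,\|x_0-x\|\}$. Then:
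  \begin{enumerate}
    \item[(i)] $\|x_k-x\|\le R$ for all $k$, so $(x_k)_{k\in\NN}$ is bounded.
    \item[(ii)] $\sum_{k\in\NN}\|x_{k+1}-x_k\|^2<+\infty$.
    \item[(iii)] The numbers $h_k\coloneqq2(\rho\eta_k+\lambda_k)R^2$ are summable, and
      \[
        \|x_{k+1}-x\|^2\le\|x_k-x\|^2+h_k,\quad\forall k\in\NN .
      \]
      Thus $(x_k)_{k\in\NN}$ is quasi-Fej\'er monotone with respect to $\zer(A+B)$.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}[Comparison of the proofs]
  Both proofs apply \eqref{eq:hypo} to $x_{k+1}$ and a solution $x$. In \cite[Appendix~C]{SS26}, this is done through a general resolvent lemma. Monotonicity of $B$ and two applications of Young's inequality then lead to a recursion for $\|x_k-x\|^2+\frac12\|x_k-x_{k-1}\|^2$. A second lemma controls its coefficients, a convergence lemma of Robbins--Siegmund type gives (i) and (ii), and a further estimate gives (iii).

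  Here, the reflected term is bounded instead by means of
  \[
    \|x_k-x_{k-1}\|\le2\max\{\|x_{k-1}-x\|,\|x_k-x\|\}.
  \]
  No increment remains to be absorbed, and the maximum grows by at most one factor of \eqref{eq:const} per step. Boundedness thus comes first, after which every error term is visibly summable. This is why the three lemmas, the energy function, and the extra hypotheses are all unnecessary.
\end{remark}

\begin{remark}[Dependence of $h_k$ on $x$]
  The errors $h_k$ depend on $x$, as do those constructed in \cite[Appendix~C]{SS26}. This is quasi-Fej\'er monotonicity of Type~III in the terminology of~\cite{Com01}. By taking the supremum of $R$, one obtains a single sequence $(h_k)_{k\in\NN}$ for any bounded set of solutions.

  The wording of \cite[Theorem~14(iii)]{SS26} could also be read as asserting a single sequence for an unbounded solution set, but that reading is false. Take $\HH=\RR$, $A=-\Id$, $B=\Id$, and $x_{-1}\ne x_0$. Every real number is a solution, and $x_1=x_0-\eta_{-1}(x_0-x_{-1})/(1-\eta_0)\ne x_0$. Hence $|x_1-x|^2-|x_0-x|^2$ is a nonconstant affine function of $x$, which no constant $h_0$ bounds from above.
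\end{remark}

\subsection{Lyapunov stability and existence of a limit}

The next two statements contain \cite[Propositions~15 and~17]{SS26}, respectively.

\begin{proposition}\label{prop:stable}
  Under the hypotheses of Theorem~\ref{thm:main}, let $\epsilon>0$. If $x_{-1}$ and $x_0$ are at distance less than $\epsilon/\kappa$ from $x\in\zer(A+B)$, then $\|x_k-x\|<\epsilon$ for all $k\in\NN$.
\end{proposition}

\begin{IEEEproof}
  In this case $R<\epsilon$ in Theorem~\ref{thm:main}(i).
\end{IEEEproof}

\begin{proposition}\label{prop:limit}
  Under the hypotheses of Theorem~\ref{thm:main}, $(x_k)_{k\in\NN}$ converges strongly. If, in addition, $A$ is bounded on bounded sets, then $\sum_{k\in\NN}\|x_{k+1}-x_k\|<+\infty$.
\end{proposition}

\begin{IEEEproof}
  See Appendix~\ref{app:limit}.
\end{IEEEproof}

In~\cite{SS26}, the additional boundedness assumption is used for convergence as well. Removing it admits, for instance, normal cones of constraint sets. The limit need not be a solution: for $A=\Id$, $B=0$, and $x_0\ne0$, it equals $x_0/\prod_{k\in\NN}(1+\eta_k)\ne0$.

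\section{Convergence analysis under the weak MVI assumption}\label{sec:mvi}

This section is independent of Theorem~\ref{thm:main}, and Assumption~\ref{ass:steps} is not in force. The resolvent may then be set-valued, so \eqref{eq:frbs} is read as an inclusion, and the results apply to every sequence that satisfies it.

\begin{assumption}\label{ass:mvi}
  There exist $\varpi,\theta>0$ and a nonempty set $\mathscr{Z}^*\subset\zer(A+B)$ such that
  \begin{enumerate}
    \item[(a)] for all $x^*\in\mathscr{Z}^*$ and $(x,v)\in\gra(A+B)$,
      \[
        \langle v,x-x^*\rangle\ge-\frac{\varpi}{2}\|v\|^2;
      \]
    \item[(b)] for all $k\in\NN$,
      \begin{equation}\label{eq:mvistep}
        \frac{\varpi}{2\eta_k}+\varpi\eta_kL_B^2+\eta_k^2L_B^2\le\frac14-\theta .
      \end{equation}
  \end{enumerate}
\end{assumption}

Besides (a), \cite[Assumption~18]{SS26} requires nonincreasing step sizes with
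\begin{equation}\label{eq:oldstep}
  \frac{3\varpi(1+\eta_k^2L_B^2)}{2\eta_k}
  +\eta_k^2L_B^2\Bigl(1+\frac{3\varpi}{2\eta_{k+1}}\Bigr)\le\frac14-\theta ,
\end{equation}
which implies \eqref{eq:mvistep} term by term. Recall that an operator $T$ is \emph{demiclosed at zero} if $0\in T(p)$ whenever $(p_k,v_k)\in\gra T$, $p_k\rightharpoonup p$ weakly, and $v_k\to0$ strongly.

\begin{theorem}\label{thm:mvi}
  In the setting of Problem~\ref{prob} and Assumption~\ref{ass:mvi}, let $(x_k)_{k\ge-1}$ satisfy \eqref{eq:frbs}. Then:
  \begin{enumerate}
    \item[(i)] $(x_k)_{k\in\NN}$ is bounded, and there are $w_k\in(A+B)(x_{k+1})$ with $w_k\to0$.
  \end{enumerate}
  Suppose further that $A+B$ is demiclosed at zero, as is always the case when $\dim\HH<+\infty$. Then:
  \begin{enumerate}
    \item[(ii)] All weak sequential cluster points of $(x_k)_{k\in\NN}$ are zeros of $A+B$.
    \item[(iii)] If $\mathscr{Z}^*=\zer(A+B)$, the iterates converge weakly to a zero of $A+B$.
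  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  See Appendix~\ref{app:mvi}.
\end{IEEEproof}

In \cite[Theorem~19]{SS26}, (ii) and (iii) are stated for every Hilbert space without demiclosedness. The proof there applies norm continuity of $B$ and norm closedness of $\gra A$ along a subsequence that converges only weakly. This is harmless in finite dimensions, and hence for the learning problem of~\cite{SS26}, but it cannot be repaired in general.

\begin{proposition}\label{prop:counter}
  On $\HH=\RR\times\ell^2$, there is an instance of Problem~\ref{prob} with $B=0$ and $\zer(A+B)=\{0\}$ such that Assumption~\ref{ass:mvi}(a) and \eqref{eq:oldstep} hold with $\eta_k\equiv1$, while a sequence generated by \eqref{eq:frbs} converges weakly to a nonzero point.
\end{proposition}

\begin{IEEEproof}
  See Appendix~\ref{app:counter}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

The main theorem of~\cite{SS26} was derived from one inequality by treating the forward and reflected terms together as a perturbation. Only hypomonotonicity of $A$, Lipschitz continuity of $B$, and summable step sizes with $\rho\eta_k<1$ were needed. The same hypotheses gave Lyapunov stability and a strong limit. Under the weak MVI, convergence to a solution was obtained for operators that are demiclosed at zero, and was shown to fail without such a condition in infinite dimensions.

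\appendices
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\setcounter{equation}{0}

\begin{IEEEproof}
  Put $d_k\coloneqq\|x_k-x\|$, $m_k\coloneqq\max\{d_{k-1},d_k\}$, and
  \[
    e_k\coloneqq\eta_k(B(x_k)-B(x))+\eta_{k-1}(B(x_k)-B(x_{k-1})).
  \]
  Since $B$ is Lipschitz, $\|e_k\|\le\lambda_km_k$. By \eqref{eq:frbs} and the choice of $x$,
  \begin{align*}
    x_k-x_{k+1}-e_k-\eta_kB(x)&\in\eta_kA(x_{k+1}),\\
    -\eta_kB(x)&\in\eta_kA(x).
  \end{align*}
  Applying \eqref{eq:hypo} to these two inclusions gives
  \begin{equation}\label{eq:key}
    \langle x_{k+1}-x_k,x_{k+1}-x\rangle\le(\rho\eta_kd_{k+1}+\lambda_km_k)\,d_{k+1}.
  \end{equation}

  (i) By the Cauchy--Schwarz inequality, the left side of \eqref{eq:key} is at least $(d_{k+1}-m_k)d_{k+1}$. Hence $(1-\rho\eta_k)d_{k+1}\le(1+\lambda_k)m_k$, trivially so if $d_{k+1}=0$. Together with $d_k\le m_k$, this yields
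  \[
    m_{k+1}\le\frac{1+\lambda_k}{1-\rho\eta_k}\,m_k ,
  \]
  and so $m_k\le\kappa m_0=R$ for all $k\in\NN$.

  (ii), (iii) Multiply \eqref{eq:key} by $2$, expand the left side, and use (i) on the right side:
  \[
    d_{k+1}^2-d_k^2+\|x_{k+1}-x_k\|^2\le2(\rho\eta_k+\lambda_k)R^2=h_k .
  \]
  The $h_k$ are summable because the step sizes are. This proves (iii), and summing over $k$ proves (ii).
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
\setcounter{equation}{0}

\begin{IEEEproof}
  Write \eqref{eq:frbs} as $x_{k+1}=J_{\eta_kA}(x_k-f_k)$, where
  \[
    f_k\coloneqq\eta_kB(x_k)+\eta_{k-1}(B(x_k)-B(x_{k-1})).
  \]
  By Theorem~\ref{thm:main}(i), $(B(x_k))_{k\ge-1}$ is bounded, and therefore $\sum_k\|f_k\|<+\infty$.

  Fix $N\ge1$. Put $y_N\coloneqq x_N$ and choose $a_N\in A(y_N)$, which is nonempty by \eqref{eq:frbs}. For $k\ge N$, let
  \[
    y_{k+1}\coloneqq J_{\eta_kA}(y_k),\quad
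    a_{k+1}\coloneqq\frac{y_k-y_{k+1}}{\eta_k}\in A(y_{k+1}).
  \]
  Since $y_k=J_{\eta_kA}(y_k+\eta_ka_k)$, \eqref{eq:lip} gives $\|a_{k+1}\|\le\|a_k\|/(1-\rho\eta_k)$. Thus $\|y_{k+1}-y_k\|\le\kappa\|a_N\|\eta_k$, and $(y_k)_{k\ge N}$ is a Cauchy sequence. Again by \eqref{eq:lip},
  \[
    \|x_{k+1}-y_{k+1}\|\le\frac{\|x_k-y_k\|+\|f_k\|}{1-\rho\eta_k},
  \]
  so $\|x_k-y_k\|\le\kappa\sum_{j\ge N}\|f_j\|$ for all $k\ge N$. Consequently,
  \[
    \limsup_{k,l\to+\infty}\|x_k-x_l\|\le2\kappa\sum_{j\ge N}\|f_j\| .
  \]
  Letting $N\to+\infty$ shows that $(x_k)_{k\in\NN}$ is a Cauchy sequence.

  If $A$ is bounded on bounded sets, the vectors $(x_k-f_k-x_{k+1})/\eta_k\in A(x_{k+1})$ have norm at most some constant $c$. Then $\|x_{k+1}-x_k\|\le c\eta_k+\|f_k\|$, which is summable.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:mvi}}\label{app:mvi}
\setcounter{equation}{0}

\begin{IEEEproof}
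  (i) For $k\in\NN$, put $b_k\coloneqq\eta_{k-1}(B(x_k)-B(x_{k-1}))$, $z_k\coloneqq x_k-b_k$, and $u_k\coloneqq x_{k+1}-z_k$. Then \eqref{eq:frbs} reads
  \[
    w_k\coloneqq(b_{k+1}-u_k)/\eta_k\in(A+B)(x_{k+1}).
  \]
  Fix $x^*\in\mathscr{Z}^*$, and let $V_k\coloneqq\|z_k-x^*\|^2+\|b_k\|^2$ and $t_k\coloneqq\varpi/\eta_k$. By \eqref{eq:mvistep}, both $t_k$ and $\eta_kL_B$ are less than $1/2$. Substituting $z_k=x_{k+1}-u_k$ and $z_{k+1}=x_{k+1}-b_{k+1}$ gives
  \begin{align*}
    V_k-V_{k+1}&=2\eta_k\langle w_k,x_{k+1}-x^*\rangle\\
    &\quad+\|u_k\|^2+\|b_k\|^2-2\|b_{k+1}\|^2 .
  \end{align*}
  By the weak MVI, the first term is at least
  \[
    -t_k\|b_{k+1}-u_k\|^2\ge-2t_k(\|b_{k+1}\|^2+\|u_k\|^2).
  \]
  Since $u_k-b_k=x_{k+1}-x_k$ and $\|b_{k+1}\|\le\eta_kL_B\|x_{k+1}-x_k\|$, it follows that
  \begin{align*}
    &V_k-V_{k+1}\\
    &\ge(1-2t_k)(\|u_k\|^2+\|b_k\|^2)-2(1+t_k)\|b_{k+1}\|^2\\
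    &\ge\bigl[\tfrac12-t_k-2(1+t_k)\eta_k^2L_B^2\bigr]\|x_{k+1}-x_k\|^2\\
    &\ge2\theta\|x_{k+1}-x_k\|^2,
  \end{align*}
  where the last step is \eqref{eq:mvistep}. Hence $(V_k)_{k\in\NN}$ converges, $\|x_k-x^*\|^2\le2V_k\le2V_0$, and $x_{k+1}-x_k\to0$. Therefore $b_k\to0$ and $u_k\to0$. As $\eta_k>2\varpi$, also $w_k\to0$.

  (ii) This follows from (i) and demiclosedness. In finite dimensions, demiclosedness holds because $\gra(A+B)$ is closed: $\gra(A+\rho\,\Id)$ is closed by Fact~\ref{fact:mono}, and $B-\rho\,\Id$ is continuous.

  (iii) Since $(V_k)_{k\in\NN}$ converges and $b_k\to0$, the sequence $(\|x_k-x^*\|)_{k\in\NN}$ converges for every $x^*\in\mathscr{Z}^*=\zer(A+B)$. By (ii), Fact~\ref{fact:opial} applies.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\setcounter{equation}{0}

\begin{IEEEproof}
  Take $G$ and $(y_k)_{k\in\NN}$ from Fact~\ref{fact:guler}, translated so that $y_k\rightharpoonup0$ and $0\in G(0)$. Since $J_G$ is nonexpansive and fixes $0$, the norms $\|y_k\|$ are nonincreasing, and their limit is positive. Hence no subsequence converges in norm, and $Y\coloneqq\{y_k\mid k\in\NN\}$ is closed. Moreover, $Y$ contains no zero of $G$, since otherwise $(y_k)_{k\in\NN}$ would be eventually constant.

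  Let $P$ be the metric projection onto the closed unit ball of $\HH=\RR\times\ell^2$. For $x=(s,y)\in\HH$, define
  \begin{align*}
    C(x)&\coloneqq\tfrac14\min\{1,\operatorname{dist}(y,Y)\}\,P(x),\\
    A(x)&\coloneqq(\{0\}\times G(y))+C(x).
  \end{align*}
  The minimum and $P$ are both $1$-Lipschitz and bounded by $1$, so $C$ is $\frac12$-Lipschitz. Thus $C+\frac12\Id$ is continuous and monotone, and $A$ is maximally $(-\frac12)$-monotone by Fact~\ref{fact:mono}.

  If $v=(0,g)+C(x)$ with $g\in G(y)$, then
  \[
    \langle v,x\rangle=\langle g,y\rangle+\langle C(x),x\rangle,
  \]
  and both terms are nonnegative. Suppose that $v=0$ and $x\ne0$. The second term then vanishes, which forces $y\in Y$. So $C(x)=0$ and $g=0$, contradicting $Y\cap\zer G=\emptyset$. Since $0\in A(0)$, it follows that $\zer A=\{0\}$, and Assumption~\ref{ass:mvi}(a) holds with $B=0$, $\mathscr{Z}^*=\{0\}$, and any $\varpi>0$.

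  Choose $\eta_k\equiv1$, $L_B=\varpi=1/10$, and $\theta=1/20$. Then \eqref{eq:oldstep} reads $0.163\le0.2$, and \eqref{eq:frbs} becomes $x_{k+1}=J_A(x_k)$, with $J_A$ single-valued. Because $C$ vanishes on $\RR\times Y$, the iterates from $x_{-1}=x_0=(1,y_0)$ are $x_k=(1,y_k)$. They converge weakly to $(1,0)\notin\zer A$.
\end{IEEEproof}

\end{document}
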